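\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_K}
\newcommand{\M}{\mathcal{M}_0}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}

\title{Optimal Posterior Error Bounds\\ for the MMD with Negative Distance Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the maximum mean discrepancy (MMD) with negative distance kernel between two joint distributions on $\R^d\times\R^n$ controls the MMD between their posteriors. For compactly supported distributions with H\"older continuous posterior densities, Hagemann et al.\ (2024) bounded the expected posterior error by the joint error to the power $1/(4(d+n+1))$ and asked whether this dependence on the dimension is optimal. We prove that the optimal exponent is $1/(d+n+2)$. Our estimate needs no densities, controls the moment of order $d+n+2$ of the posterior error, and has an explicit constant without dimensional factors. We also find the optimal exponents for other H\"older classes, for single observations, for unbounded distributions with bounded moments, and for smooth posteriors.
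\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, an unknown $X\in\R^d$ is inferred from an observation $Y\in\R^n$ by sampling from the posterior $P_{X|Y=y}$. A conditional generative model provides such samples in the form $\tilde X=T(Z,Y)$, where the latent variable $Z$ is independent of $Y$. The training data typically contain only one value of $X$ per observation, so $T$ is fitted by comparing the joint distributions $P_{\tilde X,Y}$ and $P_{X,Y}$. One then has to know what a small joint error says about the posteriors.

We study this question for the MMD $\D$ with kernel $K(x,x')=-|x-x'|$, i.e., the energy distance \citep{SR2013}. Throughout, we write
\[
D(y)\coloneqq\D(P_{\tilde X|Y=y},P_{X|Y=y}),\qquad \eps\coloneqq\D(P_{\tilde X,Y},P_{X,Y}).
\]
The conditional MMD flows of \citet{HHABCS2024} are designed to make $\eps$ small. Theorem~2 of that paper considers absolutely continuous $X,\tilde X\in S_d$ and $Y\in S_n$, with compact sets $S_d,S_n$, whose posterior densities satisfy
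\begin{equation}\label{eq:old-ass}
|p_{X|Y=y_1}-p_{X|Y=y_2}|,\ |p_{\tilde X|Y=y_1}-p_{\tilde X|Y=y_2}|\le C_{S_n}|y_1-y_2|^{\frac12}
\quad\text{a.e.\ on }S_d
\end{equation}
for all $y_1,y_2\in S_n$. It states that
\begin{equation}\label{eq:old}
\E[D(Y)]\le C\,\eps^{\frac1{4(d+n+1)}}.
\end{equation}
The optimality of the dimension scaling is left open there.

\textbf{Contributions.}
We settle this question and determine how the answer changes with the assumptions.
\begin{itemize}
\item We replace \eqref{eq:old} by the linear inequality $\E[D(Y)^{d+n+2}]\le C\eps$, which yields the exponent $1/(d+n+2)$ for $\E[D(Y)]$. It only requires H\"older continuity of the posteriors with respect to the MMD, and $P_Y$ may be any compactly supported distribution. After taking the root, the constant contains no dimensional factor. For a single observation we obtain the exponent $1/(d+2n+2)$, compared with $1/(8(d+n+1)(n+1))$ in the proof of \citet[Thm.~3]{HHABCS2024}.
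\item We remove the compactness assumption. Bounded first moments already give the exponent $1/(2d+n+3)$, which is still larger than the one in \eqref{eq:old}. In the other direction, for compactly supported posterior densities that are sufficiently smooth in $y$, the exponent becomes $1/2$ whenever $n\le d+1$.
\item We show that none of these exponents can be improved, for any $d$ and $n$.
\end{itemize}

\textbf{Related work.}
For the Kullback--Leibler divergence, the joint and the expected posterior error agree by the chain rule. This fails for Wasserstein distances, which motivates their conditional versions, see \citet{CHSW2025}. For the closely related adapted Wasserstein distance on compact sets, \citet{BLPW2024} proved $\mathcal{AW}_1\le C\,\mathcal W_1^{1/2}$ for Lipschitz conditionals by a smoothing argument, and \citet{AHP2025} obtained the sharp exponent $s/(s+1)$ for joint densities of Sobolev regularity $s$. Such results can be transferred to $\D$ by comparing it with Wasserstein distances \citep{HWAH2024,MD2024,LM2026}. The proof of \eqref{eq:old} also passes through $\mathcal W_1$, while we stay with the MMD. Pointwise bounds were derived from averaged ones by \citet{AHS2023}.

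Interpolation inequalities for integral probability metrics, see \citet{S2024}, use smoothness of the joint density. This is not available here, since $P_Y$ is arbitrary and no smoothness in $x$ is assumed. Kernel discrepancies between conditional distributions are studied by \citet{MCS2026}. Recently, \citet{MHST2026} bounded average conditional errors of transport maps trained with MMD-based objectives, using H\"older regularity in $y$ to control a smoothing error. Our smoothing step is of the same kind as theirs and that of \citet{BLPW2024}. We adapt the smoothing scales in $x$ and $y$ to the local size of $D$ and treat all scales at once by an estimate of Littlewood--Paley type. To our knowledge, the optimal exponent in \eqref{eq:old} has not been determined before.

\textbf{Outline of the paper.}
Section~\ref{sec:mmd} collects Fourier analytic properties of the MMD. Section~\ref{sec:main} states the error bounds and their optimality, and Section~\ref{sec:concl} discusses limitations. The proofs are given in the appendix.

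\section{MMD and the Fourier Transform}\label{sec:mmd}

We denote the Euclidean norm by $|\cdot|$ and closed balls by $B_r(z)$, with $B_r\coloneqq B_r(0)$. Let $\M(\R^m)$ be the space of finite signed measures $\tau$ with $\tau(\R^m)=0$ whose total variation measure $|\tau|$ has a finite first moment. With $\hat\tau(\zeta)\coloneqq\int e^{-i\langle z,\zeta\rangle}\d\tau(z)$, we have
\begin{equation}\label{eq:fourier}
\|\tau\|_K^2\coloneqq-\frac12\iint|z-z'|\d\tau(z)\d\tau(z')
=\kappa_m\int_{\R^m}\frac{|\hat\tau(\zeta)|^2}{|\zeta|^{m+1}}\d\zeta,
\qquad \kappa_m\coloneqq\frac{\Gamma(\frac{m+1}2)}{2\pi^{\frac{m+1}2}},
\end{equation}
see \citet{SR2013}. The MMD of two probability measures with finite first moments is $\D(\mu,\nu)\coloneqq\|\mu-\nu\|_K$. This is the normalization used in \eqref{eq:old}. The definition immediately gives
\begin{equation}\label{eq:basic}
\D^2(\mu,\nu)\le\iint|z-z'|\d\mu(z)\d\nu(z'),\qquad
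\|\tau\|_K\le\sqrt R\,|\tau|(\R^m)\quad\text{if }\operatorname{supp}\tau\subset B_R .
\end{equation}
If $\phi$ is a probability measure on $B_h$, then \eqref{eq:fourier} and \eqref{eq:basic} imply
\begin{equation}\label{eq:moll}
\|\tau-\phi*\tau\|_K\le\|\hat\tau\|_\infty\,\|\delta_0-\phi\|_K\le\sqrt h\,|\tau|(\R^m).
\end{equation}

The weight in \eqref{eq:fourier} is singular at the origin, and we will need to discard low frequencies. For $\tau\in\M(\R^d)$ and $a\ge0$, set
\[
\|\tau\|_{K,a}^2\coloneqq\kappa_d\int_{|\xi|\ge a}|\hat\tau(\xi)|^2|\xi|^{-d-1}\d\xi .
\]
The next lemma is proved in Appendix~\ref{app:mmd}. Its first part is a sliced form of the classical Logvinenko--Sereda inequality, and we use the Poisson kernel argument for that inequality, see \citet{HJ1994}.

\begin{lemma}\label{lem:low}
Let $\tau\in\M(\R^d)$ and $a>0$.
\begin{itemize}
\item[i)] If $\operatorname{supp}\tau\subset B_r$, then $\|\tau\|_K^2\le4e^{8ar}\|\tau\|_{K,a}^2$.
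\item[ii)] For $q\ge1$, we have $\|\tau\|_K\le2\|\tau\|_{K,a}+C_{d,q}\,a^{q-\frac12}\int|x|^q\d|\tau|(x)$.
\end{itemize}
\end{lemma}

\section{From Joint to Posterior Errors}\label{sec:main}

Let $d,n\ge1$ and $N\coloneqq d+n+1$. We consider random variables $X,\tilde X\in\R^d$ and $Y\in\R^n$ with finite first moments. We fix versions of the posteriors and a Borel set $S\subset\R^n$ with $P_Y(S)=1$ on which both posteriors have finite first moments. For $y\in S$, let
\[
\sigma_y\coloneqq P_{\tilde X|Y=y}-P_{X|Y=y},\qquad\text{so that}\qquad D(y)=\|\sigma_y\|_K .
\]
Our basic assumption is that, for some $\alpha\in(0,1]$ and $L\ge0$,
\begin{equation}\label{eq:H}
\|\sigma_{y_1}-\sigma_{y_2}\|_K\le L|y_1-y_2|^\alpha\qquad\text{for all }y_1,y_2\in S.
\end{equation}
It holds if both families of posteriors are $\alpha$-H\"older continuous with respect to $\D$. The main case is $\alpha=\frac12$. Since $\D(\delta_x,\delta_{x'})=|x-x'|^{1/2}$, Minkowski's inequality gives $\D\le\mathcal W_1^{1/2}$. Hence this case covers all posteriors that are Lipschitz continuous in $\mathcal W_1$ and all generators that are uniformly Lipschitz continuous in $y$, cf.\ \citet[Lem.~9 and~10]{HHABCS2024}. In contrast to \eqref{eq:old-ass}, the posteriors may be discrete or concentrated on manifolds that move with $y$. Regularity of the true posterior alone is not sufficient, see Example~\ref{ex:onesided}.

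\subsection{Compactly Supported Distributions}\label{sec:compact}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}. Let $S\subset B_R$, and let both posteriors be supported in $B_R$ for all $y\in S$. Then
\begin{equation}\label{eq:main}
\E[D(Y)^p]^{\frac1p}\le8\cdot13^{2\alpha}\big(\sqrt R+LR^\alpha\big)\Big(\frac{\eps}{\sqrt R}\Big)^{\frac1p},
\qquad p\coloneqq1+\max\Big\{n,\frac{d+n+1}{2\alpha}\Big\}.
\end{equation}
In particular, for $\alpha=\frac12$ and $R=1$,
\[
\E[D(Y)]\le\E\big[D(Y)^{d+n+2}\big]^{\frac1{d+n+2}}\le104\,(1+L)\,\eps^{\frac1{d+n+2}}.
\]
\end{theorem}

The two terms in the maximum have different origins. The second one comes from errors that oscillate in $y$, and the first one from errors that are concentrated on small scales in $x$.

If \eqref{eq:old-ass} holds and $S_d,S_n\subset B_R$, then the second inequality in \eqref{eq:basic} gives \eqref{eq:H} with $\alpha=\frac12$ and $L=2\sqrt R\,C_{S_n}\operatorname{vol}(S_d)$. Thus we obtain the following improvement of \eqref{eq:old}.

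\begin{corollary}\label{cor:old}
Under the assumptions of \eqref{eq:old}, there is a constant $C$ depending only on $S_d$, $S_n$ and $C_{S_n}$ such that
\[
\E_{y\sim P_Y}\big[\D(P_{\tilde X|Y=y},P_{X|Y=y})\big]\le C\,\D(P_{\tilde X,Y},P_{X,Y})^{\frac1{d+n+2}}.
\]
\end{corollary}

In applications, one is often interested in one particular observation. Here $P_Y$ must have enough mass near it.

\begin{theorem}\label{thm:point}
In the setting of Theorem~\ref{thm:main}, let $y\in S$ and $c_0>0$ satisfy $P_Y(B_r(y))\ge c_0(r/R)^n$ for all $r\in(0,R]$. Then
\[
D(y)\le8\cdot13^{2\alpha}\big(\sqrt R+LR^\alpha\big)\Big(\frac{\eps}{c_0\sqrt R}\Big)^{\frac1{p'}},\qquad p'\coloneqq p+\frac n{2\alpha}.
\]
\end{theorem}

The mass condition holds whenever $Y$ has a density that is positive and continuous at $y$. For $\alpha=\frac12$, we have $p'=d+2n+2$. Both theorems are proved in Appendix~\ref{app:compact}. Remark~\ref{rem:intrinsic} there shows that, in the exponent $1/(d+n+2)$, the number $n$ can be replaced by the covering dimension of $S$.

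\subsection{Distributions with Bounded Moments}\label{sec:moments}

By \citet[Ex.~6]{HHABCS2024}, compactness cannot simply be dropped from \eqref{eq:old}. However, the moments in that example tend to infinity, and a moment bound turns out to be sufficient.

\begin{theorem}\label{thm:moments}
Assume \eqref{eq:H}. Let $q\ge1$, and let $\E|X|^q\le R^q$, $\E|\tilde X|^q\le R^q$ and $\E|Y|\le R$. Then
\[
\E[D(Y)]\le C\,\eps^{\frac1{p_q}},\qquad p_q\coloneqq1+\max\Big\{n,\ \frac{d+n+1}{2\alpha}+\frac{d+1}{2q-1}\Big\},
\]
where $C$ depends only on $d,n,\alpha,q,R,L$.
\end{theorem}

For $\alpha=\frac12$, we have $p_1=2d+n+3$ and $p_q\to d+n+2$ as $q\to\infty$. The proof is given in Appendix~\ref{app:moments}.

\subsection{Smooth Posteriors}\label{sec:smooth}

Next, we strengthen \eqref{eq:old-ass} by requiring derivatives in $y$. We still assume no smoothness in $x$ and no regularity of $P_Y$.

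\begin{theorem}\label{thm:smooth}
Let $|X|,|\tilde X|,|Y|\le R$ almost surely, and let $s\ge1$ be an integer. Assume that $\sigma_y$ has the density $G_y$ for $P_Y$-a.e.\ $y$, where $y\mapsto G_y$ is a $C^s$ map from $\R^n$ to $L^2(\R^d)$ whose partial derivatives of orders $0,\dots,s$ are bounded in norm by $L$. Then
\[
\E[D(Y)^2]^{\frac12}\le C\,\eps^{\frac1{\bar p}},\qquad \bar p\coloneqq1+\max\Big\{1,\ \frac n{d+1},\ \frac{d+n+1}{2s}\Big\},
\]
where $C$ depends only on $d,n,s,R,L$.
\end{theorem}

The exponent equals $\frac12$ exactly if $2s\ge d+n+1$ and $n\le d+1$. The latter condition holds, e.g., for inpainting and superresolution. The proof is given in Appendix~\ref{app:smooth}.

\subsection{Optimality of the Exponents}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For all $d,n,\alpha,q,s$, none of the exponents of $\eps$ in Corollary~\ref{cor:old} and Theorems~\ref{thm:main}, \ref{thm:point}, \ref{thm:moments} and~\ref{thm:smooth} can be replaced by a larger one. This remains true if the constants may depend arbitrarily on the parameters in the respective assumptions, and if the left-hand sides in Theorems~\ref{thm:main} and~\ref{thm:smooth} are replaced by $\E[D(Y)]$.
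\end{theorem}

The examples, constructed in Appendix~\ref{app:sharp}, are built from bump functions as is customary for nonparametric lower bounds \citep{T2009}. For Corollary~\ref{cor:old}, the pair $(X,Y)$ is uniformly distributed on the unit cube, and $(\tilde X,Y)$ has a smooth density on the cube with values in $[\frac12,\frac32]$. Hence upper and lower bounds on the densities would not improve the exponent.

\section{Conclusion}\label{sec:concl}

We found the optimal exponents with which the joint energy distance controls the energy distance of the posteriors. Under the assumptions of \citet{HHABCS2024}, the answer is $1/(d+n+2)$. Thus the exponent in \eqref{eq:old} can be almost quadrupled in high dimensions, but its decay with $d+n$ is unavoidable. For $n\le d+1$, sufficient smoothness in the observation removes this decay. A natural next step is to treat other kernels whose Fourier transform decays polynomially.

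\textbf{Limitations.}
Our results are worst-case statements about population distributions. They do not show that a training algorithm reaches a small joint error or produces a regular generator. For image data, the exponent in Theorem~\ref{thm:main} is very small, and the smoothness needed for the exponent $\frac12$ is very high. The constants in Theorems~\ref{thm:moments} and~\ref{thm:smooth} depend on the dimension, and in applications $R$ and $L$ may do so as well. We did not optimize the numerical constant in \eqref{eq:main}.

\begin{thebibliography}{99}

\bibitem[Acciaio et al.(2025)]{AHP2025}
B.~Acciaio, S.~Hou, and G.~Pammer. Estimating causal distances with non-causal ones. arXiv:2506.22421, 2025.

\bibitem[Altekr\"uger et al.(2023)]{AHS2023}
F.~Altekr\"uger, P.~Hagemann, and G.~Steidl. Conditional generative models are provably robust: Pointwise guarantees for Bayesian inverse problems. \emph{Transactions on Machine Learning Research}, 2023.

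\bibitem[Blanchet et al.(2024)]{BLPW2024}
J.~Blanchet, M.~Larsson, J.~Park, and J.~Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492, 2024.

\bibitem[Chemseddine et al.(2025)]{CHSW2025}
J.~Chemseddine, P.~Hagemann, G.~Steidl, and C.~Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. \emph{Journal of Machine Learning Research}, 26(141):1--47, 2025.

\bibitem[Garnett(2007)]{G2007}
J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.

\bibitem[Hagemann et al.(2024)]{HHABCS2024}
P.~Hagemann, J.~Hertrich, F.~Altekr\"uger, R.~Beinert, J.~Chemseddine, and G.~Steidl. Posterior sampling based on gradient flows of the MMD with negative distance kernel. In \emph{ICLR}, 2024. arXiv:2310.03054.

\bibitem[Havin \& J\"oricke(1994)]{HJ1994}
V.~Havin and B.~J\"oricke. \emph{The Uncertainty Principle in Harmonic Analysis}. Springer, 1994.

\bibitem[Hertrich et al.(2024)]{HWAH2024}
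J.~Hertrich, C.~Wald, F.~Altekr\"uger, and P.~Hagemann. Generative sliced MMD flows with Riesz kernels. In \emph{ICLR}, 2024.

\bibitem[Letrouit \& M\'erigot(2026)]{LM2026}
C.~Letrouit and Q.~M\'erigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

\bibitem[Martino et al.(2026)]{MHST2026}
M.~Martino, B.~Hosseini, A.~Sagiv, and A.~Taghvaei. On the error analysis of triangular transport maps for conditional generation via MMD-based objectives. arXiv:2610.33610, 2026.

\bibitem[Modeste \& Dombry(2024)]{MD2024}
T.~Modeste and C.~Dombry. Characterization of translation invariant MMD on $\R^d$ and connections with Wasserstein distances. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Moskvichev et al.(2026)]{MCS2026}
P.~Moskvichev, S.~L. Chau, and D.~Sejdinovic. Measuring differences between conditional distributions using kernel embeddings. arXiv:2605.02260, 2026.

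\bibitem[Stein \& Weiss(1971)]{SW1971}
E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\bibitem[St\'ephanovitch(2024)]{S2024}
A.~St\'ephanovitch. Integral probability metrics on submanifolds: Interpolation inequalities and optimal inference. arXiv:2406.01268, 2024.

\bibitem[Sz\'ekely \& Rizzo(2013)]{SR2013}
G.~J. Sz\'ekely and M.~L. Rizzo. Energy statistics: A class of statistics based on distances. \emph{Journal of Statistical Planning and Inference}, 143(8):1249--1272, 2013.

\bibitem[Tsybakov(2009)]{T2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Supplement to Section~\ref{sec:mmd}}\label{app:mmd}

\paragraph{Proof of Lemma~\ref{lem:low}}
For $\theta\in\mathbb S^{d-1}$, let $f_\theta(z)\coloneqq\tau(\{x:\langle x,\theta\rangle\le z\})$. Since $\tau\in\M(\R^d)$, we have $f_\theta\in L^1(\R)\cap L^\infty(\R)$ and $\hat\tau(v\theta)=iv\hat f_\theta(v)$. Polar coordinates give, for all $a\ge0$,
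\begin{equation}\label{eq:slice}
\|\tau\|_{K,a}^2=\frac{\kappa_d}2\int_{\mathbb S^{d-1}}\int_{|v|\ge a}|\hat f_\theta(v)|^2\d v\d\theta .
\end{equation}
Fix $\theta$ and write $f=f_\theta$, $F=\hat f$, $I=\int_\R|F|^2$ and $I_a=\int_{|v|\ge a}|F|^2$. We may assume $I>0$.

i) The function $f$ is supported in $[-r,r]$, so $\zeta\mapsto e^{ir\zeta}F(\zeta)$ is entire and bounded in the upper half-plane. The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values \citep[Ch.~II]{G2007}. With $\Pi_a(v)\coloneqq\frac a{\pi(a^2+v^2)}$, this reads
\[
\log|F(v+ia)|-ar\le(\Pi_a*\log|F|)(v),\qquad v\in\R.
\]
For $\beta\in(0,1)$, let $w=\beta^2$ on $(-a,a)$ and $w=1$ elsewhere. Every interval of length $2a$ has $\Pi_a$-mass at most $\frac12$, so $\Pi_a*\log w\ge\log\beta$. By Jensen's inequality,
\[
\beta e^{-2ar}|F(v+ia)|^2\le\exp\big((\Pi_a*\log(w|F|^2))(v)\big)\le\big(\Pi_a*(w|F|^2)\big)(v).
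\]
The function $F(\cdot+ia)$ is the Fourier transform of $e^{az}f(z)$, so its squared $L^2$ norm is at least $e^{-2ar}I$. Integrating over $v$ gives $\beta e^{-4ar}I\le I_a+\beta^2I$. The choice $\beta=\frac12e^{-4ar}$ yields $I\le4e^{8ar}I_a$, and the claim follows from \eqref{eq:slice}.

ii) Let $M\coloneqq\int|x|^q\d|\tau|$. As $\tau$ has total mass zero, Markov's inequality gives $|f(z)|\le M|z|^{-q}$. Put $r\coloneqq\frac1{4a}$ and $f_1\coloneqq f\,1_{[-r,r]}$. Then $|\hat f_1|^2\le2r\|f\|_2^2=rI/\pi$, and hence
\[
\int_{-a}^a|\hat f_1|^2\d v\le\frac I{2\pi}\le\frac I4,\qquad\|F-\hat f_1\|_2\le C_qMa^{q-\frac12}.
\]
Therefore $\sqrt I\le\sqrt{I_a}+\frac12\sqrt I+C_qMa^{q-1/2}$. We absorb the middle term, take the $L^2$ norm in $\theta$ and use \eqref{eq:slice}.\hfill$\Box$

\section{Supplement to Section~\ref{sec:main}}

Dividing $X,\tilde X,Y$ by $R$ divides $D$ and $\eps$ by $\sqrt R$ and replaces $L$ in \eqref{eq:H} by $LR^{\alpha-1/2}$. Thus we assume $R=1$ in the proofs of all upper bounds. Let $\sigma\coloneqq P_{\tilde X,Y}-P_{X,Y}$ and $\zeta=(\xi,\eta)\in\R^d\times\R^n$. Then
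\begin{equation}\label{eq:joint}
\hat\sigma(\xi,\eta)=\int\hat\sigma_y(\xi)e^{-i\langle y,\eta\rangle}\d P_Y(y),\qquad
\eps^2=\kappa_{d+n}\int|\hat\sigma(\zeta)|^2|\zeta|^{-N}\d\zeta .
\end{equation}

\subsection{Supplement to Subsection~\ref{sec:compact}}\label{app:compact}

We need mollifiers with explicit Fourier decay. Let $\nu\coloneqq N-1$. For $m\in\{d,n\}$, let $\phi^m$ be the probability density on $\R^m$ proportional to $(1-|z|^2)_+^{\nu-m/2}$, and let $\phi^m_t\coloneqq t^{-m}\phi^m(\cdot/t)$. By \citet[Ch.~IV, Thm.~4.15]{SW1971}, the Fourier transform of $\phi^m$ is $j(|\cdot|)$, where
\[
j(r)\coloneqq\nu!\,(2/r)^\nu J_\nu(r)
\]
and $J_\nu$ is the Bessel function of the first kind. We have $|j|\le1$, $|J_\nu|\le1$, and $2^\nu\nu!\le N^\nu$ by the inequality of arithmetic and geometric means. Thus $|j(r)|\le\min\{1,(N/r)^{N-1}\}$. Since $N\ge3$, it follows that $r^lj(r)^2\le N^l\min\{r/N,N/r\}$ for $1\le l\le N$.

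We call a positive sequence $(r_k)_{k\ge0}$ \emph{lacunary} if it is geometric with ratio at least $2$ or at most $\frac12$. For such a sequence, summing two geometric series gives
\begin{equation}\label{eq:lac}
\sum_{k\ge0}r_k^l\,j(r_k)^2\le4N^l,\qquad1\le l\le N.
\end{equation}

For $u\in\R^n$ and $t,h>0$, we define the local averages
\[
\rho_t(u)\coloneqq\int\phi^n_t(u-y)\d P_Y(y),\qquad
\tau_t(u)\coloneqq\int\phi_t^n(u-y)\,\sigma_y\d P_Y(y),\qquad
\tau_{t,h}(u)\coloneqq\phi^d_h*\tau_t(u).
\]
The last two belong to $\M(\R^d)$, and the total variation of $\tau_t(u)$ is at most $2\rho_t(u)$. From \eqref{eq:H} and Minkowski's integral inequality, and from \eqref{eq:moll}, we obtain for all $y\in S$ that
\begin{equation}\label{eq:avg}
\|\tau_t(u)-\rho_t(u)\sigma_y\|_K\le L(|u-y|+t)^\alpha\rho_t(u),\qquad
\|\tau_{t,h}(u)-\tau_t(u)\|_K\le2\sqrt h\,\rho_t(u).
\end{equation}
The joint error controls these averages on all scales simultaneously. Let $V\coloneqq2^n\pi^{n/2}/\Gamma(\frac n2+1)$ be the volume of $B_2\subset\R^n$.

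\begin{lemma}\label{lem:square}
Let $a>0$, let $(t_k)$ and $(h_k)$ be lacunary, and set $W_k\coloneqq\min\{h_k^n,(a/N)^{d+1}t_k^N\}$. Then
\[
V\sum_{k\ge0}W_k\int_{\R^n}\|\tau_{t_k,h_k}(u)\|_{K,a}^2\d u\le4\cdot2^n(\sqrt2\,e)^N\eps^2 .
\]
\end{lemma}

\begin{proof}
For fixed $\xi$, the function $u\mapsto\widehat{\tau_{t,h}(u)}(\xi)$ is bounded and integrable. By \eqref{eq:joint}, its Fourier transform is $j(h|\xi|)j(t|\eta|)\hat\sigma(\xi,\eta)$. Hence Plancherel's theorem gives
\[
\sum_kW_k\int\|\tau_{t_k,h_k}(u)\|_{K,a}^2\d u=\frac{\kappa_d}{(2\pi)^n}\int_{|\xi|\ge a}\Lambda(\zeta)\,\frac{|\hat\sigma(\zeta)|^2}{|\zeta|^N}\d\zeta,
\]
where
\[
\Lambda(\zeta)\coloneqq\frac{|\zeta|^N}{|\xi|^{d+1}}\sum_kW_k\,j(h_k|\xi|)^2j(t_k|\eta|)^2 .
\]
If $|\eta|\le|\xi|$, we use $W_k\le h_k^n$ and \eqref{eq:lac} to get
\[
\Lambda(\zeta)\le2^{N/2}\sum_k(h_k|\xi|)^nj(h_k|\xi|)^2\le4\cdot2^{N/2}N^n .
\]
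If $|\eta|>|\xi|\ge a$, the other bound on $W_k$ gives
\[
\Lambda(\zeta)\le2^{N/2}N^{-d-1}\sum_k(t_k|\eta|)^Nj(t_k|\eta|)^2\le4\cdot2^{N/2}N^n .
\]
By \eqref{eq:joint}, it remains to note that
\[
\frac{VN^n\kappa_d}{(2\pi)^n\kappa_{d+n}}
=\frac{N^n\,\Gamma(\frac{d+1}2)}{\Gamma(\frac n2+1)\Gamma(\frac N2)}
\le\frac{N^n}{\Gamma(\frac n2+1)^2}\le2^ne^N .
\]
The first inequality holds because $\frac{d+1}2\ge1$ and $z\mapsto\Gamma(z+\frac n2)/\Gamma(z)$ is increasing by log-convexity. The second one follows from $\Gamma(\frac n2+1)\ge\int_{N/2}^\infty z^{n/2}e^{-z}\d z\ge(N/2)^{n/2}e^{-N/2}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
1. For $k\ge0$, we choose the scales
\[
\lambda_k\coloneqq2^{-k},\qquad t_k\coloneqq\lambda_k^{1/\alpha},\qquad h_k\coloneqq\lambda_k^2,
\]
and abbreviate $\tau^{(k)}\coloneqq\tau_{t_k,h_k}$. Let $a\coloneqq N/16$. Since $2p-2=\max\{2n,N/\alpha\}$, we have $W_k\ge16^{-d-1}\lambda_k^{2p-2}$. The measures $\tau^{(k)}(u)$ are supported in $B_2$, so Lemma~\ref{lem:low}~i) gives $\|\tau^{(k)}(u)\|_K^2\le4e^N\|\tau^{(k)}(u)\|_{K,a}^2$. By Lemma~\ref{lem:square} and $16\sqrt2\,e^2<169$, we get
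\begin{equation}\label{eq:sq}
V\sum_k\lambda_k^{2p-2}\int\|\tau^{(k)}(u)\|_K^2\d u\le16\cdot8^{-n}\big(16\sqrt2\,e^2\big)^N\eps^2\le2\cdot13^{2N}\eps^2 .
\end{equation}

2. Let $\ell\coloneqq1+L$, and consider the level sets and their neighborhoods
\[
A_k\coloneqq\{y\in S:4\ell\lambda_k<D(y)\le8\ell\lambda_k\},\qquad
U_k\coloneqq\{u\in\R^n:\operatorname{dist}(u,A_k)<t_k\}\subset B_2 .
\]
By \eqref{eq:basic}, we have $D\le\sqrt2$, so the sets $A_k$ partition $\{y\in S:D(y)>0\}$. For $u\in U_k$, pick $y\in A_k$ with $|u-y|<t_k$. Then \eqref{eq:avg} gives
\[
\|\tau^{(k)}(u)\|_K\ge\big(D(y)-2L\lambda_k-2\lambda_k\big)\rho_{t_k}(u)\ge2\lambda_k\rho_{t_k}(u).
\]
For $y\in A_k$, the density $\phi^n_{t_k}(\cdot-y)$ vanishes outside $U_k$. Thus $\int_{U_k}\rho_{t_k}\d u\ge P_Y(A_k)$, and
\begin{equation}\label{eq:level}
2\lambda_kP_Y(A_k)\le\int_{U_k}\|\tau^{(k)}(u)\|_K\d u .
\end{equation}

3. Each point lies in at most two of the sets $U_k$. Indeed, if $U_k\cap U_l\ne\emptyset$ with $k<l$, then there are $y\in A_k$ and $y'\in A_l$ with $|y-y'|\le2t_k$. By \eqref{eq:H},
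\[
8\ell\lambda_l\ge D(y')\ge D(y)-2L\lambda_k>2\ell\lambda_k,
\]
which forces $l=k+1$. Consequently, $\sum_k\operatorname{vol}(U_k)\le2V$.

4. By \eqref{eq:level}, the Cauchy--Schwarz inequality, Step~3 and \eqref{eq:sq},
\begin{align*}
\E[D(Y)^p]&\le(8\ell)^p\sum_k\lambda_k^pP_Y(A_k)
\le\frac{(8\ell)^p}2\sum_k\int_{U_k}\lambda_k^{p-1}\|\tau^{(k)}(u)\|_K\d u\\
&\le\frac{(8\ell)^p}2\Big(2V\sum_k\lambda_k^{2p-2}\int\|\tau^{(k)}(u)\|_K^2\d u\Big)^{\frac12}
\le(8\ell)^p\,13^N\eps .
\end{align*}
Taking the $p$-th root and using $N/p\le2\alpha$ proves \eqref{eq:main}.\hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:point}}
We keep the above notation and may assume $D(y)>0$, so that $y\in A_k$ for some $k$. The ball $U\coloneqq B_{2t_k}(y)$ has volume $t_k^nV$. For $u\in U$, we obtain from \eqref{eq:avg} that
\[
\|\tau^{(k)}(u)\|_K\ge(4\ell-3L-2)\lambda_k\rho_{t_k}(u)\ge2\lambda_k\rho_{t_k}(u).
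\]
Moreover, $\int_U\rho_{t_k}\d u\ge P_Y(B_{t_k}(y))\ge c_0t_k^n$. The Cauchy--Schwarz inequality and the $k$-th term of \eqref{eq:sq} yield
\[
2c_0\lambda_kt_k^n\le\int_U\|\tau^{(k)}(u)\|_K\d u\le\sqrt2\cdot13^N\,t_k^{n/2}\lambda_k^{1-p}\eps .
\]
Hence $\lambda_k^{p'}\le13^N\eps/c_0$. The claim follows from $D(y)\le8\ell\lambda_k$ and $N/p'\le2\alpha$.\hfill$\Box$

\begin{remark}[Low-dimensional observations]\label{rem:intrinsic}
In Theorem~\ref{thm:main}, let $\alpha=\frac12$ and $R=1$. Suppose that, for some $\gamma\in[0,n]$ and all $t\in(0,1]$, the set $S$ can be covered by $Mt^{-\gamma}$ balls of radius $t$. Then $\operatorname{vol}(U_k)\le Mt_k^{n-\gamma}V$, and \eqref{eq:level} and \eqref{eq:sq} give $\lambda_kP_Y(A_k)\le C\lambda_k^{-(d+\gamma+1)}\eps$ with $C$ depending on $M$ and $N$. For any $\lambda>0$, we sum this over all $k$ with $\lambda_k\ge\lambda$ and use $D\le8\ell\lambda$ on the remaining sets. This gives $\E[D(Y)]\le8\ell(\lambda+2C\lambda^{-(d+\gamma+1)}\eps)$. Optimizing in $\lambda$, we obtain the exponent $1/(d+\gamma+2)$.
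\end{remark}

\subsection{Supplement to Subsection~\ref{sec:moments}}\label{app:moments}

\paragraph{Proof of Theorem~\ref{thm:moments}}
1. We let the scales grow with $|y|$. For $\lambda\in(0,1]$ and $k\ge0$, put
\[
t_k\coloneqq2^{k-3}\lambda^{1/\alpha},\qquad h_k\coloneqq4^k\lambda^2,\qquad a\coloneqq\lambda^{\frac2{2q-1}} .
\]
In $\R^n$, let $A_0\coloneqq B_1$ and $A_k\coloneqq B_{2^k}\setminus B_{2^{k-1}}$ for $k\ge1$. Further, let $U_k\coloneqq A_k+B_{t_k}$ and $A_k^*\coloneqq A_k+B_{2t_k}$. Points $y\in A_k^*$ satisfy $|y|<2^{k+1}$ and, if $k\ge1$, also $|y|>2^{k-2}$. Therefore
\begin{equation}\label{eq:annuli}
\sum_k1_{A_k^*}(y)\le4,\qquad\sum_k2^k1_{A_k^*}(y)\le1+8|y| .
\end{equation}
Let $M(y)\coloneqq\E[\,|X|^q+|\tilde X|^q\mid Y=y]$, so that $\E[M(Y)]\le2$.

2. For $y\in S$ with $|u-y|\le t$, the first inequality in \eqref{eq:avg} gives $\rho_t(u)D(y)\le\|\tau_t(u)\|_K+2Lt^\alpha\rho_t(u)$. If $\rho_t(u)>0$, we integrate this against the probability measure $\phi_t^n(u-y)\d P_Y(y)/\rho_t(u)$ and get
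\[
\int\phi^n_t(u-y)D(y)\d P_Y(y)\le\|\tau_t(u)\|_K+2Lt^\alpha\rho_t(u).
\]
For $\rho_t(u)=0$, this is trivial. By Lemma~\ref{lem:low}~ii), the second inequality in \eqref{eq:avg} and $a^{q-1/2}=\lambda$,
\[
\|\tau_t(u)\|_K\le2\|\tau_{t,h}(u)\|_{K,a}+4\sqrt h\,\rho_t(u)+C\lambda\int\phi_t^n(u-y)M(y)\d P_Y(y).
\]
We combine both estimates for $(t,h)=(t_k,h_k)$ and integrate over $u\in U_k$. Since $t_k^\alpha\le2^k\lambda=\sqrt{h_k}$, this yields
\begin{equation}\label{eq:ann-est}
\int_{A_k}D\d P_Y\le2\int_{U_k}\|\tau_{t_k,h_k}(u)\|_{K,a}\d u+C\lambda\int_{A_k^*}\big(2^k+M(y)\big)\d P_Y(y).
\end{equation}

3. We have $\operatorname{vol}(U_k)\le C2^{kn}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:square}, the first term on the right of \eqref{eq:ann-est} is at most
\[
C2^{\frac{kn}2}W_k^{-\frac12}\eps
\le C2^{\frac{kn}2}\Big(2^{-kn}\lambda^{-n}+2^{-\frac{kN}2}\lambda^{-\frac N{2\alpha}-\frac{d+1}{2q-1}}\Big)\eps
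\le C2^{-\frac k2}\lambda^{1-p_q}\eps .
\]
Summing \eqref{eq:ann-est} over $k$ and using \eqref{eq:annuli} and $\E|Y|\le1$, we arrive at
\[
\E[D(Y)]\le C\big(\lambda^{1-p_q}\eps+\lambda\big).
\]
For $\eps\in(0,1]$, choose $\lambda=\eps^{1/p_q}$, and for $\eps=0$, let $\lambda\to0$. For $\eps>1$, the claim follows from $\E[D(Y)^2]\le\E|X|+\E|\tilde X|\le2$, see \eqref{eq:basic}.\hfill$\Box$

\subsection{Supplement to Subsection~\ref{sec:smooth}}\label{app:smooth}

\paragraph{Proof of Theorem~\ref{thm:smooth}}
1. We multiply $G_y$ by a smooth, compactly supported function of $y$ which equals $1$ on $B_1$. This does not change $G_y$ on the support of $P_Y$. Afterwards, the Fourier transform $\hat G$ of $(x,y)\mapsto G_y(x)$ satisfies
\begin{equation}\label{eq:sob}
\int|\hat G(\xi,\eta)|^2(1+|\eta|)^{2s}\d\zeta\le C .
\end{equation}
For $\lambda\in(0,1]$, let $t\coloneqq\lambda^{1/s}$ and $b\coloneqq\lambda^{-2/(d+1)}$. Fix a real, even Schwartz function $\Phi$ on $\R^n$ such that $\hat\Phi$ is supported in $B_1$, $|\hat\Phi|\le1$, and $\hat\Phi=1$ near $0$. Define $G^t_y\coloneqq\int\Phi(z)G_{y-tz}\d z$. The function $\Phi$ has integral $1$ and its moments of positive order vanish. Hence Taylor's formula gives $\|G_y^t-G_y\|_2\le Ct^s=C\lambda$ for all $y$.

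2. On $L^2(\R^d)$, consider the positive semidefinite form
\[
\langle f,g\rangle_*\coloneqq\operatorname{Re}\int_{1\le|\xi|\le b}\hat f(\xi)\overline{\hat g(\xi)}\,|\xi|^{-d-1}\d\xi,
\]
whose seminorm satisfies $\|f\|_*\le C\|f\|_2$. By Lemma~\ref{lem:low}~i) with $a=r=1$, we have for $P_Y$-a.e.\ $y$ that
\[
D(y)^2\le C\|G_y\|_*^2+Cb^{-d-1}\|G_y\|_2^2\le C\|G_y\|_*^2+C\lambda^2 .
\]
Moreover, $\|G_y\|_*^2\le2\langle G_y,G_y^t\rangle_*+\|G_y-G_y^t\|_*^2$. Together with Step~1, this shows
\begin{equation}\label{eq:pair}
\E[D(Y)^2]\le C\,\Big|\int\langle G_y,G_y^t\rangle_*\d P_Y(y)\Big|+C\lambda^2 .
\end{equation}

3. Let $\Omega\coloneqq\{1\le|\xi|\le b,\ |\eta|\le1/t\}$. By Fourier inversion in $y$, \eqref{eq:joint} and the Cauchy--Schwarz inequality,
\[
\Big|\int\langle G_y,G_y^t\rangle_*\d P_Y(y)\Big|
=\frac1{(2\pi)^n}\Big|\operatorname{Re}\int_\Omega\frac{\hat\sigma(\zeta)\overline{\hat G(\zeta)}\,\hat\Phi(t\eta)}{|\xi|^{d+1}}\d\zeta\Big|
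\le C\eps\Big(\int_\Omega|\hat G(\zeta)|^2\frac{|\zeta|^N}{|\xi|^{2d+2}}\d\zeta\Big)^{\frac12}.
\]
On $\Omega$, we have
\[
\frac{|\zeta|^N}{|\xi|^{2d+2}}\le C\big(|\xi|^{n-d-1}+|\eta|^N\big)\le C\big(1+b^{n-d-1}+t^{2s-N}\big)(1+|\eta|)^{2s},
\]
and $1+b^{n-d-1}+t^{2s-N}=1+\lambda^{2-\frac{2n}{d+1}}+\lambda^{2-\frac Ns}\le3\lambda^{4-2\bar p}$. With \eqref{eq:sob} and \eqref{eq:pair}, we conclude that
\[
\E[D(Y)^2]\le C\big(\lambda^{2-\bar p}\eps+\lambda^2\big).
\]
For $\eps\in(0,1]$, choose $\lambda=\eps^{1/\bar p}$. The cases $\eps=0$ and $\eps>1$ are treated as in the previous proof.\hfill$\Box$

\subsection{Supplement to Subsection~\ref{sec:sharp}}\label{app:sharp}

\paragraph{Proof of Theorem~\ref{thm:sharp}}
Suppose that a family of examples with $\lambda\to0$ satisfies the respective assumptions with fixed parameters, and that $\E[D(Y)]\ge c\lambda$ and $\eps\le C\lambda^\beta$. Then no exponent larger than $1/\beta$ is possible. We construct such families for each term in the maxima defining $p$, $p_q$ and $\bar p$. The constants $c,C>0$ below are uniform within each family.

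1. Let $Q_m\coloneqq[0,1]^m$. Choose $\chi_m\in C_c^\infty((0,1)^m)$ such that $\psi_m\coloneqq\Delta^N\chi_m$ satisfies $\max|\psi_m|=1$. Then $\int\psi_m=0$. For $J\in\N$, consider
\begin{equation}\label{eq:bumps}
g\coloneqq\sum_{z\in\mathcal I}\psi_m(J\cdot-z),
\end{equation}
where the cubes $(z+(0,1)^m)/J$, $z\in\mathcal I$, are disjoint subsets of $Q_m$ with total volume $v$. The full grid $\mathcal I=\{0,\dots,J-1\}^m$ has $v=1$. We have $|g|\le1$ and $\|g\|_1=v\|\psi_m\|_1$, and the derivatives of order $l$ are bounded by $C_lJ^l$. In particular, $g$ is $\alpha$-H\"older continuous with constant $CJ^\alpha$. We claim that
\begin{equation}\label{eq:bump-est}
c\,vJ^{-\omega}\le\int|\hat g(\zeta)|^2|\zeta|^{-\omega}\d\zeta\le C\,vJ^{-\omega},\qquad0\le\omega\le N.
\end{equation}
Indeed, $|\hat g|=(|\zeta|/J)^{2N}|\hat g_0|$ with $g_0\coloneqq\sum_z\chi_m(J\cdot-z)$. Distinguishing $|\zeta|\ge J$ and $|\zeta|<J$, we see that the integrand is at most $J^{-\omega}(|\hat g|^2+|\hat g_0|^2)$, which gives the upper bound. The lower bound follows from $\|g\|_2^2=v\|\psi_m\|_2^2$, $\|\nabla g\|_2^2=vJ^2\|\nabla\psi_m\|_2^2$ and Jensen's inequality for the convex function $r\mapsto r^{-\omega/2}$. For $J=1$, \eqref{eq:bump-est} shows that these integrals are finite for $\psi_m$ itself.

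If $\sigma$ has a density of the form $f(x)g(y)$, then \eqref{eq:joint} and $|\zeta|\ge\max\{|\xi|,|\eta|\}$ give
\begin{equation}\label{eq:product}
\eps^2\le C\min\Big\{\|f\|_2^2\int|\hat g(\eta)|^2|\eta|^{-N}\d\eta,\ \ \|g\|_2^2\int|\hat f(\xi)|^2|\xi|^{-N}\d\xi\Big\}.
\end{equation}

2. Let $Y$ be uniformly distributed on $S=Q_n$, let $g$ be as in \eqref{eq:bumps} with $m=n$, and let $\lambda\in(0,1]$ and $r\ge\lambda^2$. With $w\coloneqq\lambda r^{-1/2}\le1$ and $f_r\coloneqq r^{-d}\psi_d(\cdot/r)$, we define
\begin{equation}\label{eq:example}
p_{X|Y=y}\coloneqq(1-w)1_{Q_d}+w\,r^{-d}1_{rQ_d},\qquad
p_{\tilde X|Y=y}\coloneqq p_{X|Y=y}+\tfrac12\,w\,g(y)f_r .
\end{equation}
Both are probability densities. By scaling, $\|f_r\|_K=\sqrt r\,\|\psi_d\|_K$, $\|f_r\|_2^2=Cr^{-d}$ and $\int|\hat f_r|^2|\xi|^{-N}\d\xi=Cr^{n+1}$. Together with \eqref{eq:bump-est} and \eqref{eq:product}, this shows
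\begin{equation}\label{eq:ex-est}
D(y)=\tfrac12\|\psi_d\|_K\,\lambda\,|g(y)|,\qquad
\eps\le C\lambda\sqrt v\,\min\big\{r^{-\frac{d+1}2}J^{-\frac N2},\ r^{\frac n2}\big\}.
\end{equation}
Likewise, \eqref{eq:H} holds with $L=C\lambda J^\alpha$. For the full grid, $\E[D(Y)]=c\lambda$.

3. Take the full grid and $\lambda=J^{-\alpha}$ with $J\to\infty$, so that $L$ stays bounded. Then \eqref{eq:ex-est} gives
\[
\eps\le C\cdot
\begin{cases}
\lambda^{1+\frac N{2\alpha}}&\text{for }r=1,\\
\lambda^{1+n}&\text{for }r=\lambda^2,\\
\lambda^{1+\frac N{2\alpha}+\frac{d+1}{2q-1}}&\text{for }r=\lambda^{-2/(2q-1)}.
\end{cases}
\]
In the first two cases, all variables lie in unit cubes. This proves the claim for Theorem~\ref{thm:main}. For $r=1$ and $\alpha=\frac12$, the posterior densities on $Q_d$ are $1$ and $1+\frac12J^{-1/2}g(y)\psi_d(x)$. They satisfy \eqref{eq:old-ass} uniformly in $J$, which proves the claim for Corollary~\ref{cor:old}. In the third case, $wr^q=1$, so the $q$-th moments of $X$ and $\tilde X$ stay bounded. Together with the second case, this proves the claim for Theorem~\ref{thm:moments}.

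4. For Theorem~\ref{thm:point}, let $y_0$ be the center of $Q_n$, and pick $z_0$ with $|\psi_n(z_0)|=1$. For $J\ge2$, we use the single bump $g(y)=\psi_n(J(y-y_0)+z_0)$ and $\lambda=J^{-\alpha}$. Then $D(y_0)=c\lambda$ and $\sqrt v=\lambda^{n/(2\alpha)}$. By \eqref{eq:ex-est}, the better of the choices $r=1$ and $r=\lambda^2$ gives $\eps\le C\lambda^{p'}$. Neither $y_0$ nor $P_Y$ depends on $J$, so $c_0$ is fixed.

5. For Theorem~\ref{thm:smooth}, we use three families. In each of them, $P_{X|Y=y}$ is uniform on $Q_d$ and $p_{\tilde X|Y=y}=1_{Q_d}+G_y$, and the $C^s$ norm of $y\mapsto G_y$ stays bounded.

First, take \eqref{eq:example} with the full grid, $r=1$ and $\lambda=J^{-s}$. Then $\E[D(Y)]=c\lambda$ and $\eps\le C\lambda^{1+N/(2s)}$.

Second, let $Y$ be uniform on $Q_n$ and $G_y\coloneqq\frac12\psi_n(y)\,g$, where $g$ is given by \eqref{eq:bumps} with $m=d$ and the full grid. With $\lambda\coloneqq J^{-(d+1)/2}$, \eqref{eq:bump-est} and \eqref{eq:product} give $\E[D(Y)]\ge c\lambda$ and $\eps\le CJ^{-N/2}=C\lambda^{1+n/(d+1)}$.

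Third, let $Y$ be uniform on $[-\lambda,\lambda]\times Q_{n-1}$ and $G_y\coloneqq\frac12\sin(y^1)\,\psi_d$, where $y^1$ is the first coordinate of $y$. Then $\E[D(Y)]\ge c\lambda$. Write $\eta=(\eta_1,\eta')$ and fix $\gamma\in(0,1)$. Since the sine is odd and $|\sin z|\le|z|^\gamma$, we have
\[
|\hat\sigma(\xi,\eta)|\le\lambda^{1+\gamma}|\eta_1|^\gamma\,|\hat\psi_d(\xi)|\,|\hat1_{Q_{n-1}}(\eta')|,
\]
where the last factor is absent for $n=1$. We use $|\zeta|^2\ge|\xi|^2+\eta_1^2$ and integrate first over $\eta'$ and then over $\eta_1$. The second integral converges because $2\gamma+1<3\le N$, and we obtain
\[
\eps^2\le C_\gamma\lambda^{2+2\gamma}\int|\hat\psi_d(\xi)|^2|\xi|^{2\gamma+1-N}\d\xi\le C_\gamma'\lambda^{2+2\gamma}.
\]
As $\gamma<1$ is arbitrary, no exponent larger than $\frac12$ is possible.\hfill$\Box$

\begin{example}[The generator has to be regular]\label{ex:onesided}
In \eqref{eq:example}, take the full grid and $\lambda=r=1$, and let $J\to\infty$. The true posterior does not depend on $y$ at all. Nevertheless, \eqref{eq:ex-est} shows that $\eps\to0$, while $\E[D(Y)]$ is a positive constant.
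\end{example}

\end{document}
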